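\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bs}{\mathrm{bs}}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\dN}{\mathrm{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Zh}{\widehat{Z}}

\title{Conditional sequential Monte Carlo\\ with exponentially many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

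\begin{document}
\maketitle

\begin{abstract}
\noindent The \emph{iterated conditional sequential Monte Carlo (i-CSMC)} algorithm updates the $T$ latent states of a state-space model using $N$ particles. Finke and Thiery showed that it stops moving as the state dimension $D$ grows, unless $N$ is exponential in $D$. We determine what the algorithm does when $N=\e^{cD+o(D)}$ and the data are drawn from the model. For $c>0$, and barring ties, its kernel approaches an exact blocked Gibbs kernel in total variation: one set of times is frozen and all other states are redrawn from their conditional law. The frozen set is computed by a changepoint recursion in which each segment earns a conditional mutual information and each changepoint costs $c$. For every $c\ge0$, the same recursion gives the exact exponent of the acceptance rate at every time, with and without backward sampling. With backward sampling, it also bounds the mixing time, sharply in an example. Finally, for data not drawn from the model, we exhibit a sampler which is asymptotically exact for one value of $c$ and completely frozen for a larger one.
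\end{abstract}

\section{Introduction}

\subsection{Summary}

The i-CSMC algorithm of \citet{ADH} is a Markov chain Monte Carlo method for the joint smoothing distribution of a state-space model. It runs a particle filter in which one particle is tied to the current path, the \emph{reference path}, and then selects a new path from the particles. The selection either traces an ancestral line or uses \emph{backward sampling} \citep{Whiteley}.

Two extremes are understood. If the state dimension $D$ is fixed and the number of particles $N$ grows, the new path becomes an independent draw from the target. If $D\to\infty$ and $\log N=o(D)$, then \citet{FT} prove, for product models, that the new path equals the old one with probability tending to one, whether or not backward sampling is used. This work is about the range in between. \emph{If $N$ is exponential in $D$ but still too small, which of the $T$ states move, where do they move to, and how rarely do the others move?}

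We answer these questions for $N=\e^{cD+o(D)}$ and data drawn from the model. Apart from ties, each state is either frozen or refreshed perfectly, and the kernel becomes a blocked Gibbs sampler whose blocks are chosen by the particle budget. A dynamic programme, built from conditional mutual informations and from $c$, assigns a cost $\Delta(s,u)\ge0$ to moving the states strictly between times $s$ and $u$. The moves of zero cost are the blocks of the Gibbs sampler. The cheapest available move across time $t$ gives the exponent of the acceptance rate at that time; see Table~\ref{tab:rates}.

\begin{table}[ht]
\centering
\caption{Acceptance rate at time $t$, up to a factor $\e^{o(D)}$. The last row is for the model simulated by \citet{FT}, with $1\le N\le2^{D/2}$ and $t\le T-2$; $\Fib_k$ is the $k$th Fibonacci number.}
\label{tab:rates}
\medskip
\begin{tabular}{lcc}\toprule
& Without backward sampling & With backward sampling\\\midrule
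General model & $\exp\{-D\min_{s<t}\Delta(s,T+1)\}$ & $\exp\{-D\min_{s<t<u}\Delta(s,u)\}$\\[1ex]
Gaussian random walk & $N^{T+1-t}\,\Fib_{2(T-t)+3}^{-D/2}$ & $N\,3^{-D/2}$\\\bottomrule
\end{tabular}
\end{table}

These formulae identify the role of backward sampling in high dimensions. It does not change the exponent at the last frozen time. At earlier times, it replaces exponents which can grow linearly in $T$ by bounded ones. In the Gaussian example, this makes a long and very sticky run with two particles exponentially cheaper than a single iteration with enough particles to move every state.

\subsection{Related work}

The closest work is \citet[Proposition~2.2 of the first arXiv version]{FT}, which shows that all acceptance rates vanish when $c=0$. It gives no matching lower bounds and does not cover $c>0$. That result concerns fixed data with the same potential function in every coordinate. Our main results concern data drawn from the model, as in their simulations, and do not need independent coordinates. Section~\ref{sec:fixed} returns to their fixed-data setting.

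\citet{ALV}, \citet{LDM} and \citet{HR} minorise the i-CSMC kernel by a multiple of the target. \citet{LSV} and \citet{KLSV} prove that backward sampling improves the dependence on $T$, under strong mixing and for $N$ large relative to the mixing constants. These guarantees are one-sided and do not describe a sampler which updates only part of the path. \citet{SLM} study particle Gibbs samplers whose blocks are imposed by the user, and \citet{KSV} use approximate update probabilities to tune such blocks. Weight collapse in high dimensions was analysed by \citet{BLB}. For $T=1$, the transition from a frozen to an exact sampler is essentially the sample-size theorem of \citet{CD}.

We borrow several tools. The doubly conditional particle system, its first-moment calculation and the accompanying use of Jensen's inequality are due to \citet{ALV}. We extend them to paths which leave and rejoin the reference path. The product formula for backward sampling appears in \citet{DDS}, and truncating weights at their typical size is the device of \citet{CD}. Our recursion has the form of optimal partitioning in changepoint detection \citep{Jackson}. The main new ingredients are a lower bound on the conditional likelihood estimate which fails only with doubly exponentially small probability (Lemma~\ref{lem:bounds}), and an inequality which reduces an optimisation over all update patterns to a single block (Lemma~\ref{lem:monge}).

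\subsection{Contributions and structure}

\textbf{Section~\ref{sec:setting}} recalls the algorithm and specifies the high-dimensional regime.

\smallskip\noindent\textbf{Section~\ref{sec:main}} contains our main results.
\begin{itemize}
\item \textit{Proposition~\ref{prop:gibbs}} proves convergence to an explicit blocked Gibbs kernel.
\item \textit{Proposition~\ref{prop:rates}} gives the exact exponent of every acceptance rate, and \textit{Corollary~\ref{cor:bs}} compares the two versions of the algorithm.
\item \textit{Proposition~\ref{prop:mixing}} turns these exponents into bounds on the mixing time.
\end{itemize}
\textbf{Section~\ref{sec:fixed}} considers fixed data.
\begin{itemize}
\item \textit{Proposition~\ref{prop:reentrant}} shows that adding particles can turn an asymptotically exact sampler into a frozen one.
\end{itemize}
All proofs are in the appendix.

\subsection{Notation and conventions}

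We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$, and $\|\cdot\|$ for the total variation distance. The horizon $T$ is fixed and all limits are taken as $D\to\infty$; dependence on $D$ is suppressed. The symbol $p$ denotes marginal and conditional densities under the model, and null sets are ignored. The variables $x_0$ and $x_{T+1}$ are void: they are dropped from any density or conditioning in which they appear. We set $n=N+1$.

\section{Existing methodology: the i-CSMC algorithm}
\label{sec:setting}

\subsection{State-space model}

Let $X=X_{1:T}$ be a Markov chain on $\mathbb{R}^D$ with initial density $m_1$ and transition densities $m_t(x_{t-1},x_t)$. Given $X$, the observations $Y=Y_{1:T}$ are independent with densities $g_t(X_t,\cdot)$. All these densities are strictly positive. For data $y$, put $G_t=g_t(\cdot,y_t)$. The target is
\[
\pi(x)=p(x\mid y)\propto\prod_{t=1}^Tm_t(x_{t-1},x_t)G_t(x_t).
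\]
For $F\subseteq[T]$, the \emph{blocked Gibbs kernel} $\Pi_F(x,\cdot)$ keeps $x_F=(x_t)_{t\in F}$ and draws the other states from $\pi(\cdot\mid x_F)$. Thus $\Pi_\emptyset(x,\cdot)=\pi$, and $\Pi_{[T]}$ never moves.

\subsection{Description of the algorithm}

\begin{algorithm}[i-CSMC]\label{alg}
The input is a path $x$.
\begin{enumerate}
\item For $t=1,\dots,T$, set $z_t^0=x_t$ and $a_{t-1}^0=0$. Independently for $i\in[N]$, draw $a_{t-1}^i=k\in\{0,\dots,N\}$ with probability proportional to $G_{t-1}(z_{t-1}^k)$ and then $z_t^i\sim m_t(z_{t-1}^k,\cdot)$. At $t=1$, simply draw $z_1^i\sim m_1$.
\item Draw $K_T=k$ with probability proportional to $G_T(z_T^k)$.
\item For $t=T-1,\dots,1$:
\begin{itemize}
\item without backward sampling, set $K_t=a_t^{K_{t+1}}$;
\item with backward sampling, draw $K_t=k$ with probability proportional to\\ $G_t(z_t^k)\,m_{t+1}(z_t^k,z_{t+1}^{K_{t+1}})$.
\end{itemize}
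\item Return $(z_1^{K_1},\dots,z_T^{K_T})$.
\end{enumerate}
\end{algorithm}

Let $P$ and $P^\bs$ be the induced $\pi$-invariant kernels without and with backward sampling. Following \citet{FT}, the \emph{acceptance rate at time $t$} is the probability that $K_t\ne0$ given the data and the input $x$. We denote it by $\alpha_x(t)$ and $\alpha_x^\bs(t)$, respectively.

\subsection{High-dimensional regime}

For $1\le s<u\le T+1$, define
\[
\iota_{s,u}(x)=\frac{p(y_{s:u-1}\mid x_s)}{p(y_{s:u-1}\mid y_{1:s-1})},\qquad
\iota^+_{s,u}(x)=\frac{p(y_{s:u-1},x_u\mid x_s)}{p(y_{s:u-1},x_u\mid y_{1:s-1})}.
\]
Throughout, a superscript $+$ means that $x_u$ is treated as one more observation. It has no effect when $u=T+1$.
\begin{itemize}
\item[\textbf{A1}] $N\ge1$ and $D^{-1}\log N\to c\in[0,\infty)$.
\item[\textbf{A2}] The pair $(X,Y)$ is drawn from the model, so that $X\sim\pi$ given $Y$. For all $1\le s<u\le T+1$, there are finite constants such that, in probability,
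\[
D^{-1}\log\iota_{s,u}(X)\to I(s,u),\qquad D^{-1}\log\iota^+_{s,u}(X)\to I^+(s,u).
\]
\end{itemize}
The convergence in A2 is a form of information stability \citep{Pinsker}. The mean of $\log\iota_{s,u}(X)$ is the mutual information between $X_s$ and $Y_{s:u-1}$ given $Y_{1:s-1}$. The mean of $\log\iota^+_{s,u}(X)$ is the same quantity with $(Y_{s:u-1},X_u)$ in place of $Y_{s:u-1}$.

If the model consists of $D$ independent copies of a univariate model in which these informations are finite, A2 is the law of large numbers. It also holds for linear-Gaussian models with arbitrary dependence between coordinates, provided that the informations per coordinate converge. Indeed, each logarithm then has variance equal to a sum of at most $D$ squared canonical correlations.

\begin{example}[Gaussian random walk]
Our running example is the model used in the simulations of \citet{FT}:
\[
X_1\sim\dN(0,\mathrm{I}_D),\qquad X_t\sim\dN(X_{t-1},\mathrm{I}_D),\qquad Y_t\sim\dN(X_t,\mathrm{I}_D).
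\]
Let $\theta_k=\frac12\log\Fib_k$, where $\Fib_1=\Fib_2=1$. Then
\begin{equation}\label{eq:fib}
I(s,u)=\theta_{2u-1}-\theta_{2s-1}-\theta_{2(u-s)-1},\qquad
I^+(s,u)=\theta_{2u}-\theta_{2s-1}-\theta_{2(u-s)},
\end{equation}
the second formula holding for $u\le T$. All calculations for this example are in Appendix~\ref{app:gauss}.
\end{example}

\section{Limiting behaviour for data drawn from the model}
\label{sec:main}

\subsection{A changepoint recursion}

For $u\in[T+1]$ and $1\le s<u$, define recursively
\begin{equation}\label{eq:rec}
\begin{aligned}
\varphi(0,u)&=0, & \varphi(s,u)&=\Lambda_s+I(s,u)-c, & \Lambda_u&=\max_{0\le s<u}\varphi(s,u),\\
\varphi^+(0,u)&=0, & \varphi^+(s,u)&=\Lambda_s+I^+(s,u)-c, & \Lambda^+_u&=\max_{0\le s<u}\varphi^+(s,u).
\end{aligned}
\end{equation}
Unrolling the first line gives
\begin{equation}\label{eq:partition}
\Lambda_{T+1}=\max_{k\ge0}\ \max_{1\le s_1<\dots<s_{k+1}=T+1}\ \sum_{j=1}^k\{I(s_j,s_{j+1})-c\}.
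\end{equation}
Informally, the reference particle is one among $\e^{cD}$, but it carries information about observations which the filter has not yet seen. Its descendants can therefore take over the population, until they are displaced by the descendants of a later reference particle. The times $s_j$ mark these takeovers. As a result, the conditional filter overestimates the likelihood by a factor $\e^{D\Lambda_{T+1}+o(D)}$ (Lemma~\ref{lem:bounds}).

For $0\le s<u\le T+1$, the \emph{cost} of moving the states strictly between $s$ and $u$ is
\[
\Delta(s,u)=\Lambda_u^+-\varphi^+(s,u)\ge0.
\]
Let $\sigma(u)$ be the smallest $s$ with $\Delta(s,u)=0$. We say that there is a \emph{tie at $u$} if there is more than one such $s$. Put $\tau=\sigma(T+1)$ and define the \emph{frozen sets}
\[
F_c=[\tau],\qquad F_c^\bs=\{\tau,\sigma(\tau),\sigma(\sigma(\tau)),\dots\}\setminus\{0\},
\]
where the iteration stops on reaching $0$.

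\subsection{Convergence to a blocked Gibbs kernel}

Our first main result is proved in Appendix~\ref{app:gibbs}.

\begin{proposition}[blocked Gibbs limit]\label{prop:gibbs}
Assume A1 with $c>0$, and A2.
\begin{enumerate}
\item If there is no tie at $T+1$, then $\|P(X,\cdot)-\Pi_{F_c}(X,\cdot)\|\to0$ in probability.
\item If there is no tie at any $u\in F_c^\bs\cup\{T+1\}$, then $\|P^\bs(X,\cdot)-\Pi_{F_c^\bs}(X,\cdot)\|\to0$ in probability.
\end{enumerate}
\end{proposition}

By \eqref{eq:rec}, the frozen sets are non-empty whenever $c<\max_sI(s,T+1)$. The next example shows that this range generally splits into several phases.

\begin{example}[Gaussian random walk, continued]
Take $T=3$ and $N=\lceil\nu^{D/2}\rceil$. There are no relevant ties within the following intervals.
\begin{center}
\begin{tabular}{lcccc}\toprule
$\nu$ & $(1,2)$ & $(2,3)$ & $(3,13/4)$ & $(13/4,\infty)$\\\midrule
$F_c$ & $\{1,2,3\}$ & $\{1,2\}$ & $\{1,2\}$ & $\emptyset$\\
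$F_c^\bs$ & $\{1,2,3\}$ & $\{1,2\}$ & $\{2\}$ & $\emptyset$\\\bottomrule
\end{tabular}
\end{center}
For $3<\nu<13/4$, the limiting backward-sampling kernel redraws $x_1$ and $x_3$ exactly and leaves $x_2$ in place.
\end{example}

\subsection{Exact exponents of the acceptance rates}

The frozen states do move occasionally. Our second main result, proved in Appendix~\ref{app:rates}, says how often. It allows ties, and it allows $c=0$, in particular fixed $N$. Define
\[
\gamma_t=\min_{0\le s<t}\Delta(s,T+1),\qquad\gamma_t^\bs=\min_{0\le s<t<u\le T+1}\Delta(s,u).
\]

\begin{proposition}[acceptance exponents]\label{prop:rates}
Assume A1 and A2. For every $t\in[T]$, in probability,
\[
D^{-1}\log\alpha_X(t)\to-\gamma_t,\qquad D^{-1}\log\alpha_X^\bs(t)\to-\gamma_t^\bs.
\]
\end{proposition}

The following corollary is proved in Appendix~\ref{app:scores}. Let $\bar I$ be the largest of the constants $I(s,u)$ and $I^+(s,u)$. In the running example, $\bar I\le\frac12\log5$ for every $T$.

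\begin{corollary}[effect of backward sampling]\label{cor:bs}
Assume A1 and A2.
\begin{enumerate}
\item For $t>\tau$, we have $\gamma_t^\bs=\gamma_t=0$. If $\tau\ge1$, then $\gamma_\tau^\bs=\gamma_\tau>0$.
\item We have $\max_t\gamma_t^\bs\le2\bar I$, whereas $\gamma_1=\Lambda_{T+1}\ge\sum_{t=1}^T\{I(t,t+1)-c\}$.
\end{enumerate}
\end{corollary}

\begin{example}[Gaussian random walk, continued]
For $0\le c\le\frac12\log2$,
\begin{equation}\label{eq:gaussrates}
\gamma_t=\theta_{2(T-t)+3}-(T+1-t)c\quad(t\le T),\qquad\gamma_t^\bs=\tfrac12\log3-c\quad(t\le T-2).
\end{equation}
This is the last row of Table~\ref{tab:rates}.
\end{example}

\subsection{Consequences for the mixing time}

Acceptance alone does not imply mixing. We therefore assume that the ideal Gibbs sampler which updates one time step at a time has a spectral gap, uniformly in $D$.
\begin{itemize}
\item[\textbf{A3}] There is $\kappa<\infty$ such that $\var_\pi f\le\kappa\sum_{t=1}^T\E_\pi[\var_\pi(f\mid X_{[T]\setminus\{t\}})]$ for all $D$, all $y$ and all bounded $f$.
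\end{itemize}
Fix $M\ge2$ and let $d(\ell)=\sup_{\mu\le M\pi}\|\mu(P^\bs)^\ell-\pi\|$, where the supremum is over probability measures. This is the error after $\ell=\ell(D)$ iterations from a warm start. The next result is proved in Appendix~\ref{app:mixing}.

\begin{proposition}[mixing with backward sampling]\label{prop:mixing}
Assume A1--A3.
\begin{enumerate}
\item If $\liminf D^{-1}\log\ell>\max_t\gamma_t^\bs$, then $d(\ell)\to0$ in probability.
\item If $\limsup D^{-1}\log\ell<\min_t\gamma_t^\bs$, then $\Prob(d(\ell)\ge1/3)\to1$.
\end{enumerate}
\end{proposition}

\begin{example}[Gaussian random walk, continued]
This model satisfies A3. For $c\le\frac12\log2$, the chain with backward sampling therefore mixes within $3^{D/2}N^{-1}\e^{o(D)}$ iterations. Even with $N=1$, this takes only $3^{D/2}\e^{o(D)}$ likelihood evaluations in total. In contrast, if $T\ge3$, some acceptance rate is exponentially small whenever $c<\frac12\log(13/4)$. Increasing $N$ until every state has a non-vanishing acceptance rate thus costs exponentially more than is needed for mixing.

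If the variance of the last observation is changed from $1$ to $1/2$, then $\gamma_t^\bs=\frac12\log3-c$ for \emph{all} $t\in[T]$ and $c\le\frac12\log2$. The two parts of Proposition~\ref{prop:mixing} then match, and the mixing time is $3^{D/2}N^{-1}\e^{o(D)}$.
\end{example}

\section{Fixed data: more particles can be worse}
\label{sec:fixed}

By \eqref{eq:partition}, $\gamma_1$ is non-increasing in $c$. Hence, under A2, once nothing is frozen, nothing is frozen at any larger $c$. This fails for fixed data, already under the factorisation assumption of \citet{FT}. Take $T=2$ and $D$ independent copies of the stochastic volatility model
\[
X_1\sim\dN(0,1),\quad X_2\sim\dN(X_1,\tfrac5{36}),\quad Y_1\sim\dN(0,\e^{-18X_1}),\quad Y_2\sim\dN(0,\e^{12X_2}).
\]
Let all observed values be zero, so that the univariate potential functions are proportional to $\e^{9x}$ and $\e^{-6x}$. The following result is proved in Appendix~\ref{app:fixed}.

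\begin{proposition}[non-monotonicity in $N$]\label{prop:reentrant}
In this model, assume A1 and let $X\sim\pi$. Then $\|P(X,\cdot)-\Pi_F(X,\cdot)\|\to0$ and $\|P^\bs(X,\cdot)-\Pi_{F^\bs}(X,\cdot)\|\to0$ in probability, where the sets are as follows.
\begin{center}\upshape
\begin{tabular}{lccccc}\toprule
$c$ & $(0,5/2)$ & $(5/2,9/2)$ & $(9/2,8)$ & $(8,25/2)$ & $(25/2,\infty)$\\\midrule
$F$ & $\{1,2\}$ & $\{1\}$ & $\emptyset$ & $\{1,2\}$ & $\emptyset$\\
$F^\bs$ & $\{1,2\}$ & $\{1\}$ & $\emptyset$ & $\{2\}$ & $\emptyset$\\\bottomrule
\end{tabular}
\end{center}
\end{proposition}

In the limit, the basic algorithm produces independent draws from $\pi$ with $\e^{6D}$ particles, and does not move at all with $\e^{10D}$ particles. The reason is that the first potential favours very large coordinates, while their posterior mean is only $3$. A larger population contains a more extreme leading particle, and resampling then leaves too few offspring to the particles which the posterior needs.

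\section{Conclusion}

\paragraph{Comparison with blocked Gibbs samplers.} With exponentially many particles, i-CSMC acts as a blocked Gibbs sampler, supplemented by rare moves of the frozen states. The blocks and the rates of the rare moves follow from the same $O(T^2)$ conditional mutual informations. For linear-Gaussian models, these are available from the Kalman covariance recursions before any data are seen.

\paragraph{Limitations.} We have kept $T$ fixed and have treated the bootstrap proposal with multinomial resampling and no forced move. Proposition~\ref{prop:gibbs} excludes ties, which can persist over intervals of $c$ in time-homogeneous models. When the $\gamma_t^\bs$ differ, Proposition~\ref{prop:mixing} only brackets the exponent of the mixing time.

\paragraph{Extensions.} The exact mixing exponent may depend on more than the mutual informations, because states which move quickly have time to visit atypical values. For fixed data and general $T$, Lemma~\ref{lem:transfer} reduces the blocked Gibbs limit to finding the exponents of the intermediate likelihood estimates.

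\begin{thebibliography}{99}\small
\bibitem[Andrieu et al.(2010)]{ADH} Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} \textbf{72} 269--342.
\bibitem[Andrieu et al.(2022)]{ALPW} Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} \textbf{50} 3592--3618.
\bibitem[Andrieu et al.(2018)]{ALV} Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} \textbf{24} 842--872.
\bibitem[Bickel et al.(2008)]{BLB} Bickel, P., Li, B. and Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287.
\bibitem[Bovier(2006)]{Bovier} Bovier, A. (2006). \emph{Statistical Mechanics of Disordered Systems}. Cambridge University Press.
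\bibitem[Chatterjee and Diaconis(2018)]{CD} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} \textbf{28} 1099--1135.
\bibitem[Chopin and Singh(2015)]{CS} Chopin, N. and Singh, S. S. (2015). On particle Gibbs sampling. \emph{Bernoulli} \textbf{21} 1855--1883.
\bibitem[Del Moral et al.(2010)]{DDS} Del Moral, P., Doucet, A. and Singh, S. S. (2010). A backward particle interpretation of Feynman--Kac formulae. \emph{ESAIM Math. Model. Numer. Anal.} \textbf{44} 947--975.
\bibitem[Derrida(1981)]{Derrida} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} \textbf{24} 2613--2626.
\bibitem[Finke and Thiery(2023)]{FT} Finke, A. and Thiery, A. H. (2023). Conditional sequential Monte Carlo in high dimensions. \emph{Ann. Statist.} \textbf{51} 437--463. arXiv:2108.10277.
\bibitem[Jackson et al.(2005)]{Jackson} Jackson, B., Scargle, J. D. et al. (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Process. Lett.} \textbf{12} 105--108.
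\bibitem[Karjalainen et al.(2023)]{KLSV} Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2023). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.
\bibitem[Karppinen et al.(2022)]{KSV} Karppinen, S., Singh, S. S. and Vihola, M. (2022). Conditional particle filters with bridge backward sampling. arXiv:2205.13898.
\bibitem[Kolmogorov and Rozanov(1960)]{KR} Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} \textbf{5} 204--208.
\bibitem[Lee et al.(2020)]{LSV} Lee, A., Singh, S. S. and Vihola, M. (2020). Coupled conditional backward sampling particle filter. \emph{Ann. Statist.} \textbf{48} 3066--3089.
\bibitem[Lindsten et al.(2015)]{LDM} Lindsten, F., Douc, R. and Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Stat.} \textbf{42} 775--797.
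\bibitem[Pinsker(1964)]{Pinsker} Pinsker, M. S. (1964). \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day.
\bibitem[Singh et al.(2017)]{SLM} Singh, S. S., Lindsten, F. and Moulines, E. (2017). Blocking strategies and stability of particle Gibbs samplers. \emph{Biometrika} \textbf{104} 953--969.
\bibitem[Whiteley(2010)]{Whiteley} Whiteley, N. (2010). Discussion of `Particle Markov chain Monte Carlo methods'. \emph{J. R. Stat. Soc. B} \textbf{72} 306--307.
\end{thebibliography}

\appendix

\section{Details for Section~\ref{sec:main}}

\subsection{The doubly conditional system and the backward pass}
\label{app:pass}

The results of this subsection hold for arbitrary fixed data.

Let $B\subseteq[T]$, and let $x,x'$ be paths which agree outside $B$. In the \emph{system $(x,x',B)$}, the particles $z_t^0=x_t$, $t\in[T]$, and $z_t^1=x_t'$, $t\in B$, are \emph{pinned}. The other particles are \emph{free}. Let $\calF_t$ be generated by the particles up to time $t$, and be trivial for $t\le0$. Given $\calF_{t-1}$, the free particles at time $t$ are independent with density
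\[
q_t=\frac{\sum_{i=0}^NG_{t-1}(z_{t-1}^i)\,m_t(z_{t-1}^i,\cdot)}{\sum_{i=0}^NG_{t-1}(z_{t-1}^i)},\qquad q_1=m_1.
\]
We write $\E_{x,x',B}$ for expectation in this system. The case $B=\emptyset$ gives the particles of Algorithm~\ref{alg}. Set $m_{T+1}=q_{T+1}=1$ and
\[
\Zh_t=\prod_{r=1}^t\frac1n\sum_{i=0}^NG_r(z_r^i),\qquad
L_u=\frac{\Zh_{u-1}}{p(y_{1:u-1})},\qquad
L_u^+=\frac{\Zh_{u-1}\,q_u(x_u)}{p(y_{1:u-1},x_u)}.
\]
In particular, $L_1=L_1^+=1$. Define the $\calF_{s-1}$-measurable variables
\[
W_{0,u}(x)=1,\qquad W_{s,u}(x)=L_s\,\iota^+_{s,u}(x)/n\quad(1\le s<u).
\]

A \emph{backward step} from a point $z$ at time $r+1$ selects index $k$ at time $r$ with probability
\[
\frac{\Zh_{r-1}\,G_r(z_r^k)\,m_{r+1}(z_r^k,z)}{n\,\Zh_r\,q_{r+1}(z)}.
\]
This is Step~2 of Algorithm~\ref{alg} if $r=T$, and a step of backward sampling otherwise. By Bayes' rule, given all particle positions, the ancestors $a_r^i$, $i\ge1$, are independent and distributed as backward steps from $z_{r+1}^i$. Hence the algorithm \emph{without} backward sampling can be run by taking backward steps until the reference path is first met, and following the reference path from there.

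Start a sequence of backward steps from $x_u$ at time $u$. Let $b(k_{s:u-1})$ be the probability that it selects $k_{u-1},\dots,k_s$. With $\zeta_r=z_r^{k_r}$ and $\zeta_u=x_u$, telescoping gives
\begin{equation}\label{eq:pass}
\Zh_{u-1}q_u(x_u)\,b(k_{s:u-1})=\frac{\Zh_{s-1}}n\prod_{r=s}^{u-1}G_r(\zeta_r)m_{r+1}(\zeta_r,\zeta_{r+1})\prod_{r=s+1}^{u-1}\frac1{n\,q_r(\zeta_r)}.
\end{equation}
Because $q_1=m_1$, this also holds for $s=0$ if $k_0$ and $\zeta_0$ are void and both $\Zh_{-1}/n$ and $G_0$ are read as $1$.

Let $\rho_{s,u}$ be the probability, given the particles, that the first pinned particle selected by these steps is at time $s$. Here $s=0$ means that none is selected. Thus $\sum_{s=0}^{u-1}\rho_{s,u}=1$.

\begin{lemma}\label{lem:moment}
In the system $(x,x',B)$, for $0\le s<u\le T+1$ with $u\notin B$,
\begin{equation}\label{eq:moment}
\E[\rho_{s,u}L_u^+\mid\calF_{s-1}]\le W_{s,u}(x)+\ind\{s\in B\}W_{s,u}(x').
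\end{equation}
Moreover, for every $u\in[T+1]$,
\begin{equation}\label{eq:moment2}
\E[L_u]\le1+\frac1n\sum_{s=1}^{u-1}\{\iota_{s,u}(x)+\iota_{s,u}(x')\}\,\E[L_s].
\end{equation}
\end{lemma}

\begin{proof}
Sum \eqref{eq:pass} over pinned $k_s$ and free $k_{s+1},\dots,k_{u-1}$. Integrate out the particles at times $r=u-1,\dots,s+1$ in turn. At each such time there are at most $n$ free particles, each with conditional density $q_r$. The sum against $1/(nq_r)$ is therefore bounded in conditional expectation by the integral over $\zeta_r$. A pinned particle $\zeta_s$ contributes at most $\Zh_{s-1}\,p(y_{s:u-1},x_u\mid X_s=\zeta_s)/n$, and for $s=0$ the bound is $p(y_{1:u-1},x_u)$. Dividing by $p(y_{1:u-1},x_u)$ and using $x_u'=x_u$ gives \eqref{eq:moment}. For \eqref{eq:moment2}, apply \eqref{eq:moment} to the model with horizon $u-1$ and sum over $s$.
\end{proof}

A \emph{route} is a sequence $T+1=u_0>u_1>\dots>u_k\ge0$ with an associated set $F$. Without backward sampling, we require $k=1$ and put $F=[u_1]$. With backward sampling, we require $u_k=0$ and put $F=\{u_1,\dots,u_{k-1}\}$. In both cases, let $B=[T]\setminus F$ and
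\[
R=\prod_{j=1}^k\frac{W_{u_j,u_{j-1}}(x)}{L^+_{u_{j-1}}}.
\]

\begin{lemma}\label{lem:kernel}
For either version of Algorithm~\ref{alg} and any of its routes, the probability that $\{t:K_t=0\}=F$ and that the output lies in $\dd x'$ is
\[
(N/n)^{|B|}\,\E_{x,x',B}[R]\ \Pi_F(x,\dd x').
\]
\end{lemma}

\begin{proof}
By exchangeability, we may require $K_t=1$ for all $t\in B$ and multiply by $N^{|B|}$. Given the particles, the probability of this selection is the product of the terms $b$ in \eqref{eq:pass} over the pairs $(s,u)=(u_j,u_{j-1})$. For $r\in B$, the factor $1/q_r(z_r^1)$ cancels the density of $z_r^1=x_r'$. The densities of the remaining particles are those of the system $(x,x',B)$, and the factors $1/n$ with $r\in B$ give $n^{-|B|}$. Finally,
\[
\prod_{r=s}^{u-1}G_r(x_r')m_{r+1}(x_r',x_{r+1}')=p(y_{s:u-1},x_u\mid x_s)\ \pi(x'_{s+1:u-1}\mid x_s,x_u),
\]
where the first factor on the right is $p(y_{1:u-1},x_u)$ if $s=0$. The second factors multiply to give $\Pi_F$. The first factor, times $\Zh_{s-1}/\{n\Zh_{u-1}q_u(x_u)\}$, equals $W_{s,u}(x)/L_u^+$.
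\end{proof}

\subsection{Two-sided bounds on the likelihood estimates}

Assume A1 and A2 and fix $\varepsilon>0$. From now on, $C$ denotes a constant which depends only on $T$ and may change between occurrences. Inequalities are asserted for all $D$ beyond a threshold which depends neither on the data nor on the paths.

Given $y$, let $\calT$ be the set of paths for which every $D^{-1}\log\iota_{s,u}$ and $D^{-1}\log\iota^+_{s,u}$ is within $\varepsilon$ of its limit. Let $\calT^*$ be the set of $x\in\calT$ such that, for all $0\le s<u\le T+1$,
\begin{align}
\Prob\bigl(\iota^+_{r,u}(X)\le\e^{D(I^+(r,u)+\varepsilon)}\text{ for all }s<r<u\bigm|x_s,x_u,y_{1:u-1}\bigr)&\ge\tfrac12,\label{eq:typ1}\\
\Prob\bigl(\iota_{r,u}(X)\le\e^{D(I(r,u)+\varepsilon)}\text{ for all }s<r<u\bigm|x_s,y_{1:u-1}\bigr)&\ge\tfrac12.\label{eq:typ2}
\end{align}
These are conditional probabilities under the model. By Markov's inequality, each condition fails at $(X,Y)$ with probability at most $2\Prob(X\notin\calT)$. Hence $\Prob(X\in\calT^*)\to1$.

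\begin{lemma}\label{lem:bounds}
Consider the system $(x,x',B)$.
\begin{enumerate}
\item If $x,x'\in\calT$, then $\E[L_u]\le\e^{D(\Lambda_u+C\varepsilon)}$ for all $u$. For $u\notin B$ and $s<u$,
\[
\E[\rho_{s,u}L_u^+]\le\e^{D(\varphi^+(s,u)+C\varepsilon)},\qquad\E[L_u^+]\le\e^{D(\Lambda_u^++C\varepsilon)}.
\]
\item If $x\in\calT^*$, then with probability at least $1-C\exp(-\e^{\varepsilon D}/16)$,
\[
L_u\ge\e^{D(\Lambda_u-C\varepsilon)}\quad\text{and}\quad L_u^+\ge\e^{D(\Lambda_u^+-C\varepsilon)}\qquad\text{for all }u\in[T+1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in Part~1 follows from \eqref{eq:moment2} and \eqref{eq:rec} by induction on $u$. The second follows from \eqref{eq:moment}, and the third by summing over $s$.

For Part~2, fix $u\ge2$ and put $A=\e^{\varepsilon D}\ge4$.

\emph{Truncation.} For $r\in[u-1]$, let
\[
\beta_r(z)=p(y_{r:u-1},x_u\mid X_r=z),\qquad\bar\beta_r=\e^{D(I^+(r,u)+\varepsilon)}\,p(y_{r:u-1},x_u\mid y_{1:r-1}).
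\]
Since $x\in\calT$, we have $\bar\beta_r/A^2\le\beta_r(x_r)\le\bar\beta_r$. Define $f_{u-1}=\beta_{u-1}\ind\{\beta_{u-1}\le\bar\beta_{u-1}\}$ and, for $r<u-1$,
\[
f_r(z)=\ind\{\beta_r(z)\le\bar\beta_r\}\,G_r(z)\int m_{r+1}(z,z')f_{r+1}(z')\,\dd z'.
\]
The ratio $f_r(z)/\beta_r(z)$ is the probability that $\beta_j(X_j)\le\bar\beta_j$ for all $r\le j<u$, given $X_r=z$, $X_u=x_u$ and $y_{1:u-1}$. Therefore $0\le f_r\le\min(\beta_r,\bar\beta_r)$ and, by \eqref{eq:typ1},
\begin{equation}\label{eq:trunc}
f_r(x_r)\ge\frac{\beta_r(x_r)}2\ge\frac{\bar\beta_r}{2A^2},\qquad H_0:=\int m_1f_1\ge\frac{p(y_{1:u-1},x_u)}2.
\end{equation}

\emph{One step.} Put $S_r=\sum_{i=0}^Nf_r(z_r^i)$ and $\mu_r=n\int q_rf_r$. We claim that
\begin{equation}\label{eq:onestep}
\Prob\bigl(S_r<\mu_r/(2A^3)\bigm|\calF_{r-1}\bigr)\le\e^{-A/16}.
\end{equation}
If $\mu_r\le A\bar\beta_r$, the reference particle alone gives $S_r\ge\mu_r/(2A^3)$, by \eqref{eq:trunc}. Otherwise $n\ge\mu_r/\bar\beta_r>4$, so at least $n/2$ particles are free. Their terms in $S_r$ are conditionally independent, lie in $[0,\bar\beta_r]$ and have total mean at least $\mu_r/2$. By Chernoff's bound, their sum is below $\mu_r/4$ with probability at most $\exp\{-\mu_r/(16\bar\beta_r)\}\le\e^{-A/16}$. This proves \eqref{eq:onestep}.

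\emph{Iteration.} Let $H_r=\Zh_{r-1}S_r/n$ for $r\ge1$. The definitions of $q_r$ and $f_{r-1}$ give $\Zh_{r-1}\mu_r/n\ge H_{r-1}$, with equality at $r=1$. Outside an event of probability $T\e^{-A/16}$, we thus have $H_r\ge H_{r-1}/(2A^3)$ for all $r\in[u-1]$. Moreover, $f_{u-1}\le\beta_{u-1}$ and \eqref{eq:trunc} give
\[
H_{u-1}\le p(y_{1:u-1},x_u)\,L_u^+,\qquad H_s\ge\tfrac12\,p(y_{1:u-1},x_u)\,W_{s,u}(x)\quad(0\le s<u).
\]
Outside that event, it follows that
\[
L_u^+\ge\tfrac12(2A^3)^{-T}\max_{0\le s<u}W_{s,u}(x).
\]
The same argument with $x_u$ deleted and \eqref{eq:typ2} in place of \eqref{eq:typ1} gives, with the same probability,
\[
L_u\ge\tfrac12(2A^3)^{-T}\max\Bigl\{1,\max_{1\le s<u}L_s\,\iota_{s,u}(x)/n\Bigr\}.
\]
Take a union bound over $u$. Induction with \eqref{eq:rec} now bounds $L_u$, and then $L_u^+$, as claimed.
\end{proof}

\subsection{Inequalities for the recursion, and proof of Corollary~\ref{cor:bs}}
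\label{app:scores}

\begin{lemma}\label{lem:monge}
Under A2, the constants $I$ and $I^+$ are non-negative, and $I(s,u)$ and $\Lambda_u$ are non-decreasing in $u$. For $0\le s<t<u\le v\le T+1$,
\begin{equation}\label{eq:monge}
\varphi^+(t,v)-\varphi^+(s,v)\le\varphi^+(t,u)-\varphi^+(s,u).
\end{equation}
For each $t\in[T]$, there is a backward-sampling route with $t\notin F$ and $\sum_j\Delta(u_j,u_{j-1})\le\gamma_t^\bs$.
\end{lemma}

\begin{proof}
If positive variables $V$ have mean one and $D^{-1}\log V$ converges in probability to a constant, then that constant is non-positive, by Markov's inequality. Applying this to $1/\iota_{s,u}$, $1/\iota^+_{s,u}$ and $\iota_{s,u}/\iota_{s,u+1}$ gives the claims about $I$ and $I^+$, and hence about $\Lambda$.

For \eqref{eq:monge}, we may assume $u<v$. Put $\iota^+_{0,u}=\iota^+_{0,v}=1$. By Bayes' rule, $\iota^+_{s,u}=\pi(x_s\mid x_u)/p(x_s\mid y_{1:s-1})$, so
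\[
V:=\frac{\iota^+_{t,v}\,\iota^+_{s,u}}{\iota^+_{t,u}\,\iota^+_{s,v}}=\frac{\pi(x_t\mid x_v)\,\pi(x_s\mid x_u)}{\pi(x_t\mid x_u)\,\pi(x_s\mid x_v)}.
\]
Since $\pi$ is Markov, multiplying $V$ by the density $\pi(x_u,x_v)\pi(x_t\mid x_u)\pi(x_s\mid x_t)$ gives
\[
\pi(x_u,x_v)\,\pi(x_s\mid x_u)\,\pi(x_t\mid x_s,x_v),
\]
which integrates to one. Thus $\E V=1$, and \eqref{eq:monge} follows.

For the last claim, let $s<t<u$ attain $\gamma_t^\bs$. Let $v$ be the smallest of $T+1,\sigma(T+1),\sigma(\sigma(T+1)),\dots$ which is at least $u$, and put $w=\sigma(v)<u$. If $w<t$, the route obtained by iterating $\sigma$ avoids $t$ and costs nothing. Otherwise $s<w<u\le v$, and \eqref{eq:monge} gives
\[
\Delta(s,v)=\varphi^+(w,v)-\varphi^+(s,v)\le\varphi^+(w,u)-\varphi^+(s,u)\le\Delta(s,u).
\]
In this case, iterate $\sigma$ from $T+1$ down to $v$, jump to $s$, and iterate $\sigma$ down to $0$.
\end{proof}

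\begin{proof}[Proof of Corollary~\ref{cor:bs}]
We always have $0\le\gamma_t^\bs\le\gamma_t$, and $\gamma_t=0$ for $t>\tau$. If $\tau\ge1$, then $\gamma_\tau>0$ because $\tau$ is the smallest maximiser of $\varphi^+(\cdot,T+1)$. For $s<\tau<u$, \eqref{eq:monge} gives
\[
\Delta(s,u)\ge\varphi^+(\tau,u)-\varphi^+(s,u)\ge\Delta(s,T+1).
\]
Hence $\gamma_\tau^\bs\ge\gamma_\tau$, which proves Part~1.

The bound on $\gamma_1$ follows from \eqref{eq:partition}. If $c\ge\bar I$, then $\Lambda_{T+1}=0$ and all exponents vanish. If $c<\bar I$, monotonicity of $\Lambda$ gives $\max(\Lambda_{u+1},\Lambda_{u+1}^+)\le\Lambda_u+\bar I-c$. Thus $\Delta(0,2)\le\bar I$ and, for $t\ge2$,
\[
\Delta(t-1,t+1)\le\Lambda_{t-1}+2(\bar I-c)-(\Lambda_{t-1}-c)\le2\bar I.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gibbs}}
\label{app:gibbs}

The next lemma does not require the data to be drawn from the model.

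\begin{lemma}\label{lem:transfer}
Let $N\to\infty$ and fix a route for either version of the algorithm. Let $X\sim\pi$ and $X'\sim\Pi_F(X,\cdot)$, and run the system $(X,X',B)$. Suppose that, for each $j\in[k]$ and $0\le r<u_{j-1}$, both $D^{-1}\log W_{r,u_{j-1}}(X)$ and $D^{-1}\log W_{r,u_{j-1}}(X')$ converge in probability to a constant $\psi_j(r)$. If each $\psi_j$ has the unique maximiser $u_j$, then the total variation distance between the kernel at $X$ and $\Pi_F(X,\cdot)$ tends to zero in probability.
\end{lemma}

\begin{proof}
For $(s,u)=(u_j,u_{j-1})$, write
\[
\frac{L_u^+}{W_{s,u}(X)}=U_j+V_j,\qquad U_j=\frac{\rho_{s,u}L_u^+}{W_{s,u}(X)},\qquad V_j=\sum_{r\ne s}\frac{\rho_{r,u}L_u^+}{W_{s,u}(X)}.
\]
Since $s,u\notin B$, \eqref{eq:moment} gives $\E_{X,X',B}[U_j]\le1$. By \eqref{eq:moment} and Markov's inequality, for each $r$ we have $\rho_{r,u}L_u^+\le D\{W_{r,u}(X)+W_{r,u}(X')\}$ with probability at least $1-1/D$. As the maximiser is unique, $V_j\to0$ in probability.

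Fix $\eta>0$ and let $\omega$ be the probability of the event $\{\max_jV_j\le\eta\}$ given $X$, $X'$ and the data. Then $\omega\to1$ in probability. Conditionally on that event, each $U_j$ has mean at most $1/\omega$. The function $\prod_j(v_j+\eta)^{-1}$ is convex and decreasing on $[0,\infty)^k$, so Jensen's inequality gives
\[
\E_{X,X',B}[R]\ge\omega\,(\omega^{-1}+\eta)^{-k}.
\]
By Lemma~\ref{lem:kernel}, the expected total variation distance is at most
\[
\E\bigl[\bigl(1-(N/n)^T\,\E_{X,X',B}[R]\bigr)_+\bigr].
\]
Its limit superior is at most $1-(1+\eta)^{-k}$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Take the route with $u_j=\sigma(u_{j-1})$, whose set is $F_c$ or $F_c^\bs$. Since $\Pi_F$ leaves $\pi$ invariant, $(X',Y)$ has the same law as $(X,Y)$. Hence $X\in\calT^*$ and $X'\in\calT$ with probability tending to one. As $\varepsilon$ is arbitrary, Lemma~\ref{lem:bounds} and Markov's inequality give $D^{-1}\log L_s\to\Lambda_s$ in probability. Lemma~\ref{lem:transfer} therefore applies with $\psi_j=\varphi^+(\cdot,u_{j-1})$.
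\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}
\label{app:rates}

\begin{proof}
\emph{Upper bound.} Take $x\in\calT^*$ and $B=\emptyset$. Split according to the event in Part~2 of Lemma~\ref{lem:bounds}, and use $\rho_{s,u}\le1$ on its complement. With Part~1, this gives
\[
\E[\rho_{s,u}]\le\e^{-D(\Lambda_u^+-C\varepsilon)}\,\E[\rho_{s,u}L_u^+]+C\exp(-\e^{\varepsilon D}/16)\le\e^{-D(\Delta(s,u)-C\varepsilon)}.
\]
Without backward sampling, $\alpha_x(t)=\sum_{s<t}\E[\rho_{s,T+1}]$. With backward sampling, $K_t\ne0$ means that there are consecutive meetings with the reference path at some $s<t<u$, where $0$ and $T+1$ count as meetings. Hence $\alpha_x^\bs(t)\le\sum_{s<t<u}\E[\rho_{s,u}]$. We conclude that
\[
\alpha_x(t)\le\e^{-D(\gamma_t-C\varepsilon)},\qquad\alpha_x^\bs(t)\le\e^{-D(\gamma_t^\bs-C\varepsilon)}.
\]

\emph{Lower bound.} Fix a route, and let $x\in\calT^*$ and $x'\in\calT$ agree on $F$. By Lemma~\ref{lem:bounds} and Markov's inequality, the following hold simultaneously with probability at least $1/2$ in the system $(x,x',B)$: for all $s$, $L_s\ge\e^{D(\Lambda_s-C\varepsilon)}$; and for all $u\notin B$, $L_u^+\le\e^{D(\Lambda_u^++C\varepsilon)}$. Therefore
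\[
\E_{x,x',B}[R]\ge\exp\Bigl\{-D\Bigl(\sum_j\Delta(u_j,u_{j-1})+C\varepsilon\Bigr)\Bigr\}.
\]
With backward sampling, use the route from Lemma~\ref{lem:monge}, and call its set $F(t)$. Since $N/n\ge1/2$, Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:minor}
P^\bs(x,\dd x')\ge\e^{-D(\gamma_t^\bs+C\varepsilon)}\,\ind\{x\in\calT^*,\,x'\in\calT\}\,\Pi_{F(t)}(x,\dd x').
\end{equation}
All transitions counted on the right have $K_t\ne0$. By invariance, $\Pi_{F(t)}(X,\calT)\to1$ in probability. Hence $\alpha_X^\bs(t)\ge\e^{-D(\gamma_t^\bs+C\varepsilon)}$ with probability tending to one. Without backward sampling, argue in the same way with the route $(T+1,s)$, where $s<t$ attains $\gamma_t$.

Since $\Prob(X\in\calT^*)\to1$ and $\varepsilon$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mixing}}
\label{app:mixing}

\begin{proof}
The kernel $P^\bs$ is reversible and positive semi-definite \citep[see][]{CS}. To see this directly, place the reference particles at independent uniform indices $J_t$, which does not change the kernel. If $X\sim\pi$, the conditional probability of $J=j$ given the particles is proportional to $\prod_tm_t(\zeta_{t-1},\zeta_t)G_t(\zeta_t)/q_t(\zeta_t)$, where $\zeta_t=z_t^{j_t}$. By \eqref{eq:pass} with $(s,u)=(0,T+1)$, the input and output are therefore independent and identically distributed given the particles.

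For Part~1, we derive a weak Poincar\'e inequality \citep[see, e.g.,][]{ALPW}. Let
\[
\mathcal E(f)=\tfrac12\iint\pi(\dd x)P^\bs(x,\dd x')\{f(x)-f(x')\}^2,\qquad\delta=1-\pi(\calT^*).
\]
Then $\delta\to0$ in probability. For $0\le f\le M$, \eqref{eq:minor} and $t\notin F(t)$ imply
\[
\E_\pi[\var_\pi(f\mid X_{[T]\setminus\{t\}})]\le\E_\pi[\var_\pi(f\mid X_{F(t)})]\le\e^{D(\gamma_t^\bs+C\varepsilon)}\mathcal E(f)+M^2\delta.
\]
With $\Gamma=\max_t\gamma_t^\bs$, A3 gives
\[
\var_\pi f\le\kappa T\{\e^{D(\Gamma+C\varepsilon)}\mathcal E(f)+M^2\delta\}.
\]
Let $h_i\in[0,M]$ be the density of $\mu(P^\bs)^i$ with respect to $\pi$. Reversibility gives $h_{i+1}=P^\bs h_i$, and positivity gives $\mathcal E(h_i)\le\var_\pi h_i-\var_\pi h_{i+1}$. The variances are non-increasing, so averaging the last display over $f=h_0,\dots,h_{\ell-1}$ yields
\[
d(\ell)^2\le\sup_\mu\var_\pi h_\ell\le\kappa TM^2\{\ell^{-1}\e^{D(\Gamma+C\varepsilon)}+\delta\}.
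\]
For small enough $\varepsilon$, the right-hand side tends to zero in probability.

For Part~2, a chain started at $X\sim\pi$ moves within $\ell$ iterations with probability at most $\E_\pi[1\wedge\ell\sum_t\alpha_X^\bs(t)]$. By Proposition~\ref{prop:rates}, this tends to zero in probability. Let $\mu$ be $\pi$ conditioned on a set of probability $1/2$. The chain started from $\mu$ is then still in that set with probability tending to one.
\end{proof}

\subsection{Calculations for the Gaussian random walk}
\label{app:gauss}

\paragraph{Mutual informations.} Work with one coordinate and let $h(v)=(1+2v)/(1+v)$. The predictive variance $v_s$ of $X_s$ given $Y_{1:s-1}$ satisfies $v_1=1$ and $v_{s+1}=h(v_s)$. The function $x_s\mapsto p(y_{s:s+k-1}\mid x_s)$ is Gaussian with precision $w_k$, where $w_1=1$ and $w_{k+1}=h(w_k)$. If $x_{s+k}$ is appended to the observations, the same recursion starts from $w_1=2$. In both cases, the mutual information is $\frac12\log(1+v_sw_k)\le\frac12\log5$. Now \eqref{eq:fib} follows from
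\[
h(\Fib_{j+1}/\Fib_j)=\Fib_{j+3}/\Fib_{j+2},\qquad\Fib_i\Fib_j+\Fib_{i+1}\Fib_{j+1}=\Fib_{i+j+1}.
\]
In particular, $I(2,T+1)\ge I(2,4)=\frac12\log(13/4)$ for $T\ge3$. So $\tau\ge1$ whenever $c<\frac12\log(13/4)$, and Corollary~\ref{cor:bs} gives $\gamma_\tau^\bs>0$.

\paragraph{The recursion.} Let $Q_0=0$ and $Q_u=c+\min_{0\le s<u}\{Q_s+\theta_{2(u-s)-1}\}$. By induction, $\Lambda_u=\theta_{2u-1}-Q_u+c$. Hence, for $0\le s<u$,
\[
\varphi^+(s,u)=\begin{cases}\theta_{2u}-Q_s-\theta_{2(u-s)},&u\le T,\\ \theta_{2u-1}-Q_s-\theta_{2(u-s)-1},&u=T+1.\end{cases}
\]
For $T=3$ and $\nu=\e^{2c}$, it follows that $\sigma(u)$ is the position, counted from $0$, of the smallest entry in
\begin{align*}
u=4:&\quad\bigl(13,\ 5\nu,\ 2\nu\min(\nu,2),\ \nu\min(\nu^2,2\nu,5)\bigr),\\
u=3:&\quad\bigl(8,\ 3\nu,\ \nu\min(\nu,2)\bigr),\\
u=2:&\quad(3,\ \nu).
\end{align*}
This gives the table after Proposition~\ref{prop:gibbs}.

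Now let $T$ be arbitrary and $c\le\frac12\log2$. Since $\theta_1=\theta_2=0$ and $\theta_{k+2}-\theta_k\ge\frac12\log2$, we have $Q_s=sc$. Writing $j=u-s$, we obtain $\Delta(s,u)=\theta_{2j}-(j-1)c$ for $u\le T$, and $\Delta(s,u)=\theta_{2j-1}-(j-1)c$ for $u=T+1$. Both expressions are non-decreasing in $j$. This gives $\gamma_t$ as in \eqref{eq:gaussrates}, together with $\gamma_T^\bs=\frac12\log2-c$ and
\[
\gamma_t^\bs=\min\{\gamma_t,\tfrac12\log3-c\}\qquad(t<T).
\]
For $t\le T-2$, we have $\gamma_t\ge\frac12\log13-3c>\frac12\log3-c$, which completes \eqref{eq:gaussrates}.

If the last observation has variance $1/2$, then $w_1=2$ also when $u=T+1$, and nothing else changes. The formula $\Delta(s,u)=\theta_{2j}-(j-1)c$ then holds for all $u\le T+1$, so $\gamma_t^\bs=\frac12\log3-c$ for every $t$.

\paragraph{Verification of A3.} In both variants, $\pi$ is Gaussian with independent coordinates, and each coordinate has a non-singular $T\times T$ covariance matrix which depends on neither $D$ nor $y$. The maximal correlation between jointly Gaussian vectors equals their largest canonical correlation \citep{KR}. For the states at odd times and the states at even times, it is therefore a constant $\varrho<1$ independent of $D$ and $y$. The sum of the two conditional expectation operators then has norm at most $1+\varrho$ on centred functions, so
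\[
(1-\varrho)\var_\pi f\le\E_\pi[\var_\pi(f\mid X_{\mathrm{odd}})]+\E_\pi[\var_\pi(f\mid X_{\mathrm{even}})].
\]
Given the states of one parity, the others are independent. The Efron--Stein inequality gives A3 with $\kappa=1/(1-\varrho)$.

\section{Details for Section~\ref{sec:fixed}}
\label{app:fixed}

We use the free energy of the random energy model (\citealp{Derrida}; see \citealp[Chapter~9]{Bovier}). If $\xi_1,\xi_2,\dots$ are independent $\dN(0,D)$ variables, $a>0$ and $D^{-1}\log N\to c>0$, then in probability
\begin{equation}\label{eq:rem}
\frac1D\log\sum_{i=1}^N\e^{a\xi_i}\to\begin{cases}a\sqrt{2c},&\sqrt{2c}\le a,\\ c+a^2/2,&\sqrt{2c}\ge a.\end{cases}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:reentrant}]
Exponential tilting leaves Gaussian covariances unchanged. In each coordinate, the posterior laws of $X_1$ and $X_2$ are therefore $\dN(3,1)$ and $\dN(9-\frac{41}6,\frac{41}{36})$, and their posterior mutual information is $\frac12\log\frac{41}5$. The corresponding predictive laws are $\dN(0,1)$ and $\dN(9,\frac{41}{36})$. Recall that $\iota^+_{s,u}=\pi(x_s\mid x_u)/p(x_s\mid y_{1:s-1})$. By the law of large numbers under $\pi$,
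\[
D^{-1}\log\iota^+_{1,3}\to\tfrac92,\qquad D^{-1}\log\iota^+_{2,3}\to\tfrac{41}2,\qquad D^{-1}\log\iota^+_{1,2}\to\tfrac92+\tfrac12\log\tfrac{41}5\in(\tfrac92,8).
\]

Take any route and consider the system $(X,X',B)$ of Lemma~\ref{lem:transfer}. We have $L_1=1$ and $L_2=n^{-1}\e^{-81D/2}\sum_{i=0}^N\e^{9\xi_i}$, where $\xi_i$ is the sum of the coordinates of $z_1^i$. For the pinned particles, $\xi_i/D\to3$ in probability. For the $N$ or $N-1$ free particles, \eqref{eq:rem} applies. With $r=\sqrt{2c}$, we obtain
\[
D^{-1}\log L_2\to\begin{cases}9\max(r,3)-\frac{81}2-c,&r\le9,\\0,&r\ge9.\end{cases}
\]
For both $X$ and $X'$, the limits of $D^{-1}\log W_{s,3}$ are therefore
\[
\psi(0)=0,\qquad\psi(1)=\frac{9-r^2}2,\qquad
\psi(2)=\begin{cases}7-r^2,&r\le3,\\-(r-4)(r-5),&3\le r\le9,\\(41-r^2)/2,&r\ge9.\end{cases}
\]
The unique maximiser is $2$ for $0<r<\sqrt5$, $1$ for $\sqrt5<r<3$, $0$ for $3<r<4$, $2$ for $4<r<5$, and $0$ for $r>5$. These are the five intervals of $c$ in the statement, and Lemma~\ref{lem:transfer} gives the row for $F$.

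With backward sampling, it remains to continue the route from $u=2$. The limit of $D^{-1}\log W_{1,2}$ is $\frac92+\frac12\log\frac{41}5-c$. It is positive for $c<5/2$ and negative for $c>8$. The route thus continues to $1$ in the first case and to $0$ in the second. Lemma~\ref{lem:transfer} gives the row for $F^\bs$.
\end{proof}

\end{document}
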